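# TRUST REGION TIMESTEPPING FOR GRADIENT SYSTEMS: SADDLE AVOIDANCE AND EXACT CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higham (1999) analyzed a Levenberg–Marquardt algorithm that doubles as an adaptive linearized implicit Euler method. It takes a step only when the smallest eigenvalue of the shifted Hessian is at least a margin $\epsilon$. We correct and strengthen his convergence theorem. For a real analytic objective with bounded level sets and any initial timestep, every run converges to a single stationary point, and for almost every starting point the Hessian at the limit has no eigenvalue below $-2\epsilon$. The constant 2 is best possible. A change in the margin, which needs no eigenvectors or random perturbations, replaces $-2\epsilon$ by zero, even when the saddles are degenerate or nonisolated. We also determine the local rate, assuming only a locally Lipschitz Hessian. A convergent, nonterminating run of the original algorithm is superlinear exactly when the smallest Hessian eigenvalue at the limit is at least $\epsilon$. Its error is then asymptotic to $Cq^k2^{-k(k-1)/2}$ for some $C,q>0$. With the new margin, this law holds at every local minimizer that satisfies an error bound, whether or not it is isolated.

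**Key words.** global convergence, gradient system, Levenberg–Marquardt, strict saddle, superlinear convergence, timestep selection

**AMS subject classifications.** 65K10, 65L06

## 1. Introduction

Minimizing a smooth function $f:\mathbb R^m\to\mathbb R$ and integrating the gradient system

$$x'(t)=-\nabla f(x(t))\tag{1.1}$$

to a stable steady state are two versions of one task. We write $g=\nabla f$ and $G=\nabla^2f$, and we assume throughout that $f\in C^2$ and that $G$ is locally Lipschitz. At a stationary point $x^\star$ we put

$$G^\star:=G(x^\star),\qquad \mu:=\lambda_{\min}(G^\star).$$

For $x^\star$ to be a local minimizer, $\mu\ge0$ is necessary and $\mu>0$ is sufficient. If $\mu<0$, then $x^\star$ is a *strict saddle*, and it is an unstable steady state of (1.1).

Higham [5] studied an algorithm, taken essentially from Fletcher [4], that serves both purposes. It halves or doubles a Levenberg–Marquardt parameter $\nu_k$, the reciprocal of the timestep, according to a trust region ratio and an eigenvalue test with margin $\epsilon$. His main result [5, Theorems 3.4, 3.5, and 4.2] concerns bounded runs that do not terminate. It asserts that some accumulation point $x^\star$ is stationary with $\mu\ge0$ and that, if $\mu>0$, the errors $e_k:=\|x_k-x^\star\|$ satisfy

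$$\frac{\widetilde C}{2^{k^2/2}}\le e_k\le\frac{C}{2^{k^2/3}},\qquad \frac{\bar C}{2^k}\le\frac{e_{k+1}}{e_k}\le\frac{\widehat C}{2^k}.\tag{1.2}$$

He notes that $1/3$ may be replaced by any number below $1/2$. Three parts of this statement need correction, as section 3.2 shows: the limit can be a strict saddle, $\mu>0$ does not ensure superlinear convergence, and the first inequality in (1.2) can fail. Related timestepping methods are analyzed in [6, 9].

Much has since been learned about saddles. Lee et al. [7] showed that many first order methods with a fixed iteration map avoid strict saddles from almost every starting point. Muşat and Boumal treated stepsize schedules fixed in advance [11], and an Armijo search modified so that the stepsize is eventually constant [10]. These results do not cover the present algorithm, whose accepted timestep can switch forever in response to the iterates.

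Among Newton-type methods, second order guarantees usually come from steps along directions of negative curvature [12, 14, 19]. Truong [16] obtains almost sure avoidance of nondegenerate saddles by reversing the signs of negative eigenvalues. He points out the lack of avoidance results for Levenberg–Marquardt and regularized Newton methods. For the latter, Ueda and Yamashita [17] proved global first order convergence, and superlinear convergence under an error bound.

We analyze Higham's algorithm together with a variant that differs only in its margin. The results are as follows.

- On every bounded run, *all* accumulation points are stationary. If $f$ is real analytic, the whole sequence converges (Theorem 3.3).
- For all but countably many $\nu_0$ and almost every $x_0$, any limit satisfies $\mu\ge-2\epsilon$ for the original algorithm and $\mu\ge0$ for the variant. No $\nu_0$ is excluded if $f$ is real analytic and has a local minimizer. Nothing is assumed about the set of saddles (Theorem 3.6).
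- In this analytic class the constant 2 cannot be reduced. Moreover, for one polynomial, the original algorithm converges to strict saddles from an open set of pairs $(x_0,\nu_0)$ (Theorem 3.9).
- For convergent, nonterminating runs, (1.2) is replaced by an asymptotic formula for the error vector. For the original algorithm it holds if and only if $\mu\ge\epsilon$. For the variant it holds at all local minimizers that satisfy an error bound (Theorem 3.7).

To our knowledge, saddle avoidance of this generality has not been established before for a ratio-controlled method that only solves positive definite shifted Newton systems.

Section 2 gives two properties of the underlying one-step map. Section 3 defines the algorithm, motivates the analysis, and proves the theorems. Section 4 interprets them for timestepping. Two auxiliary lemmas are in the appendix.

## 2. The numerical method

Norms are Euclidean, and "null" and "almost every" refer to Lebesgue measure. The symbols $c$ and $C$ denote positive constants that may change from line to line.

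One linearized implicit Euler step for (1.1), with timestep $1/\nu$, is the map

$$\Phi_\nu(x):=x-(G(x)+\nu I)^{-1}g(x).$$

We define it on the open set where $G(x)+\nu I$ is positive definite. It is locally Lipschitz there.

**Lemma 2.1.** *Let $x^\star$ be stationary and let $c>0$. There are $R,C>0$ such that, if $\nu>0$, $\nu+\mu\ge c$, and $x,x'$ lie within distance $\rho\le R$ of $x^\star$, then*

$$\|\Phi_\nu(x)-\Phi_\nu(x')-\nu(G^\star+\nu I)^{-1}(x-x')\|\le C\rho\|x-x'\|.$$

*Proof.* Put $h=x-x'$ and $M(x)=G(x)+\nu I$. For small $R$ we have $\lambda_{\min}(M)\ge c/2$ on the ball, and

$$\Phi_\nu(x)-\Phi_\nu(x')=h-M(x)^{-1}\big(g(x)-g(x')\big)-\big(M(x)^{-1}-M(x')^{-1}\big)g(x').$$

Uniformly in $\nu$, the last term is $O(\rho\|h\|)$ and $M(x)^{-1}=(G^\star+\nu I)^{-1}+O(\rho)$. Also $g(x)-g(x')=G^\star h+O(\rho\|h\|)$. Substitution gives the result. ∎

The algorithm takes its parameters from the set

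$$\Lambda:=\{2^j\nu_0: j\in\mathbb Z\}.$$

We call $\nu_0>0$ *regular* if, for every $\nu\in\Lambda$, preimages of null sets under $\Phi_\nu$ are null. The next lemma is the counterpart of a result for gradient descent in [10].

**Lemma 2.2.** *All but countably many $\nu_0>0$ are regular. If $f$ is real analytic and has a local minimizer, then every $\nu_0>0$ is regular.*

*Proof.* By Rademacher's theorem [3], $G$ is differentiable almost everywhere. At such a point in the domain of $\Phi_\nu$, with $M=G(x)+\nu I$,

$$D\Phi_\nu(x)h=M^{-1}\big(\nu h+DG(x)[h]\,M^{-1}g(x)\big).$$

Wherever $DG(x)$ exists, let $P(x,\nu)$ be the determinant of the linear map

$$h\mapsto \nu\det(M)\,h+DG(x)[h]\operatorname{adj}(M)\,g(x),$$

and let $Z_\nu=\{x:P(x,\nu)=0\}$. Then $D\Phi_\nu(x)$ is singular exactly when $x\in Z_\nu$.

If $Y$ is a null Borel set, the area formula [3] gives

$$\int_{\Phi_\nu^{-1}(Y)}|\det D\Phi_\nu|\,dx=\int_Y\#\Phi_\nu^{-1}(y)\,dy=0.$$

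So $\Phi_\nu^{-1}(Y)$ is null whenever $Z_\nu$ is null.

For fixed $x$, $P$ is a monic polynomial in $\nu$ of degree $m(m+1)$. Each $x$ therefore lies in at most $m(m+1)$ of the sets $Z_\nu$. Hence, for any ball $B$ and integer $n\ge1$, only finitely many of the sets $Z_\nu\cap B$ have measure above $1/n$. Thus $Z_\nu$ is null for all but countably many $\nu$, which gives the first assertion.

If $f$ is analytic, then $P(\cdot,\nu)$ is analytic on $\mathbb R^m$. At a local minimizer it equals $(\nu\det M)^m\ne0$, so its zero set is null. ∎

## 3. The trust region algorithm

### 3.1. The algorithm

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $G_k=G(x_k)$, $\gamma_k=\|g_k\|$, and $M_k=G_k+\nu_kI$. Given $\epsilon>0$, we consider two margins:

$$\epsilon_k=\epsilon\quad\text{(fixed)},\qquad\qquad \epsilon_k=\tfrac14\nu_k+\epsilon\gamma_k^{1/3}\quad\text{(relative)}.\tag{3.1}$$

The fixed margin gives Algorithm 3.3 of [5]. Statements that do not name a margin apply to both.

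**Algorithm 3.1.** Given $x_0$ and $\nu_0>0$, do the following for $k=0,1,\dots$.

1. If $g_k=0$, stop.
2. If $\lambda_{\min}(M_k)<\epsilon_k$, set $\delta_k=0$, $x_{k+1}=x_k$, and $\nu_{k+1}=2\nu_k$.
3. Otherwise the step is called *admissible*. Solve $M_k\delta_k=-g_k$ and compute
$$\Delta f_k=f_k-f(x_k+\delta_k),\qquad \Delta q_k=-g_k^T\delta_k-\tfrac12\delta_k^TG_k\delta_k,\qquad r_k=\frac{\Delta f_k}{\Delta q_k}.$$
Set $x_{k+1}=x_k+\delta_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Set
$$\nu_{k+1}=\begin{cases}2\nu_k,&r_k<\frac14,\\ \nu_k,&\frac14\le r_k\le\frac34,\\ \frac12\nu_k,&r_k>\frac34.\end{cases}$$

A run is *infinite* if it never stops. A run that stops is regarded as converging to its last iterate.

A step is admissible exactly when $\nu_k\ge T(x_k)$, where $T$ is the continuous function

$$T(x):=\begin{cases}\epsilon-\lambda_{\min}(G(x))&\text{(fixed margin)},\\[2pt] \frac43\big(\epsilon\|g(x)\|^{1/3}-\lambda_{\min}(G(x))\big)&\text{(relative margin)}.\end{cases}\tag{3.2}$$

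The second expression is modeled on the regularization in [17]. Here it need not be evaluated, since either margin requires only a definiteness test on $M_k-\epsilon_kI$.

**Lemma 3.2.** *For each bounded set $B$ there are $\bar\nu,\bar\gamma>0$ such that the following hold whenever $x_k\in B$ and $g_k\neq0$.*

*(i) If $\nu_k\ge\bar\nu$, then the step is admissible and $r_k>\frac34$.*

*(ii) If the step is admissible and $\gamma_k\le\bar\gamma$, then $r_k>\frac34$ and, with $p_k:=\nu_k+\epsilon_k$,*

$$f_k-f_{k+1}\ge\tfrac38p_k\|\delta_k\|^2,\qquad \gamma_{k+1}\le p_k\|\delta_k\|,\qquad \|\delta_k\|\le p_k.\tag{3.3}$$

*Proof.* On an admissible step, $\|\delta_k\|\le\gamma_k/\epsilon_k$ and

$$\Delta q_k=\tfrac12\delta_k^TM_k\delta_k+\tfrac12\nu_k\|\delta_k\|^2\ge\max\left\{\tfrac12p_k\|\delta_k\|^2,\ \frac{\gamma_k^2}{2\|M_k\|}\right\}.\tag{3.4}$$

Let $L\ge1$ be a Lipschitz constant for $G$ on a ball containing all points within distance 1 of $B$. If $\|\delta_k\|\le1$, then Taylor's theorem and (3.4) give

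$$|r_k-1|\le L\|\delta_k\|/p_k,\qquad \|g(x_k+\delta_k)+\nu_k\delta_k\|\le L\|\delta_k\|^2.\tag{3.5}$$

For large $\nu_k$ we have $\lambda_{\min}(M_k)\ge\nu_k/2\ge\epsilon_k$, and so $\|\delta_k\|\le2\gamma_k/\nu_k$. Now (3.5) gives (i).

For either margin, $\gamma_k/\epsilon_k$ and $\gamma_k/\epsilon_k^2$ tend to zero with $\gamma_k$, uniformly in $\nu_k$. So for small $\bar\gamma$, the hypotheses of (ii) imply $\|\delta_k\|\le1$ and $L\|\delta_k\|\le\epsilon_k/5$. Then (3.4) and (3.5) give (ii). ∎

### 3.2. Motivation for the analysis

Three quadratics show where the statement in [5] must change.

First, take $f(s,y)=\frac12(s^2-y^2)$ and $x_0=(1,0)$. The iterates remain on the line $y=0$, the $\nu_k$ are bounded, and each admissible step multiplies $s$ by $\nu_k/(1+\nu_k)$. The run is infinite and converges to a strict saddle. Some starting points must therefore be excluded, with either margin.

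Second, take $f(x)=\epsilon x^2/4$ with the fixed margin. Admissible steps have $\nu_k\ge\epsilon/2$, so $e_{k+1}\ge e_k/2$, although $\mu>0$. In both examples the difficulty is the inference in [5] that $\nu_k\to0$ because $r_k\to1$ along a subsequence. The eigenvalue test can undo each halving.

Third, take $f(x)=\lambda x^2/2$ with $\lambda\ge\epsilon$ and the fixed margin. Then $\nu_k=\nu_02^{-k}$ and

$$e_k=e_0\prod_{j<k}\frac{\nu_j}{\lambda+\nu_j}\sim C\Big(\frac{\nu_0}{\lambda}\Big)^k2^{-k(k-1)/2}.$$

This violates the first inequality in (1.2) when $\sqrt2\,\nu_0<\lambda$. It also suggests the correct law.

The following informal argument explains the threshold $2\epsilon$. Near a strict saddle, the accepted parameter is the smallest admissible member of $\Lambda$. If $\nu^\star:=T(x^\star)$ itself belongs to $\Lambda$, this parameter can switch between $\nu^\star$ and $2\nu^\star$. A step with parameter $\nu$ stretches the most unstable direction by $\nu/(\nu+\mu)$. Hence the points that remain nearby for $n$ steps, under some switching pattern, have total width of order

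$$\left[\Big(1+\frac{\mu}{\nu^\star}\Big)+\Big(1+\frac{\mu}{2\nu^\star}\Big)\right]^n.$$

This tends to zero when $-\mu>\frac23\nu^\star$. For the fixed margin the condition reads $\mu<-2\epsilon$, and for the relative margin it always holds. When the bracket exceeds 1, the eigenvalue test can act as a feedback control that stabilizes the saddle.

### 3.3. Convergence analysis

We say that the *Łojasiewicz inequality* holds at $x^\star$ if, for some $c>0$ and $\tau\in(0,1)$,

$$\|g(x)\|\ge c\,|f(x)-f(x^\star)|^\tau\quad\text{for all }x\text{ near }x^\star.\tag{3.6}$$

It holds at every stationary point of a real analytic function [8]. The last part of the next proof adapts the argument of Absil, Mahony, and Andrews [1].

**Theorem 3.3.** *On any infinite run with bounded iterates, $\nu_k$ is bounded, $g_k\to0$, $\delta_k\to0$, and $r_k\to1$ along the admissible steps, of which there are infinitely many. If some accumulation point is an isolated stationary point or satisfies (3.6), then the whole sequence converges to it.*

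*Proof.* By Lemma 3.2(i), $\nu_k\le\max\{\nu_0,2\bar\nu\}$. Hence infinitely many steps are admissible with $r_k\ge\frac14$, since every other step doubles $\nu_k$. On these steps (3.4) gives $f_k-f_{k+1}\ge c\gamma_k^2$. The values $f_k$ decrease to a finite limit $f_\infty$, so $\liminf\gamma_k=0$.

Since $p_k$ is bounded, (3.3) shows that every admissible step with $\gamma_k\le\bar\gamma$ satisfies

$$\gamma_{k+1}^2\le C(f_k-f_{k+1}).\tag{3.7}$$

Choose $K$ with $\gamma_K\le\bar\gamma$ and $C(f_K-f_\infty)\le\bar\gamma^2$. Inadmissible steps leave $\gamma_k$ unchanged, so induction gives $\gamma_k\le\bar\gamma$ for all $k\ge K$. Then (3.7) gives $\gamma_k\to0$. The bound $\|\delta_k\|\le\gamma_k/\epsilon_k$ and (3.5) give the assertions about $\delta_k$ and $r_k$.

The accumulation points of a bounded sequence with vanishing increments form a connected set. Here they are all stationary, which settles the isolated case.

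Suppose that (3.6) holds on the ball of radius $3R$ about an accumulation point $x^\star$. Put $\phi_k=f_k-f(x^\star)$. This is positive because $f_k$ decreases strictly infinitely often. On late admissible steps, (3.3) gives

$$\phi_k-\phi_{k+1}\ge\tfrac38\gamma_{k+1}\|\delta_k\|,\qquad \phi_k-\phi_{k+1}\ge\tfrac38\|\delta_k\|^3.$$

Assume that $x_{k+1}$ lies in the ball. If $\phi_{k+1}\ge\phi_k/2$, then the first inequality, (3.6), and concavity give

$$\|\delta_k\|\le C\phi_k^{-\tau}(\phi_k-\phi_{k+1})\le C\big(\phi_k^{1-\tau}-\phi_{k+1}^{1-\tau}\big).$$

If $\phi_{k+1}<\phi_k/2$, then the second inequality gives $\|\delta_k\|\le C\phi_k^{1/3}\le C(\phi_k^{1/3}-\phi_{k+1}^{1/3})$. In both cases, and trivially on inadmissible steps,

$$\|\delta_k\|\le\psi(\phi_k)-\psi(\phi_{k+1}),\qquad \psi(u):=C(u^{1-\tau}+u^{1/3}).\tag{3.8}$$

Take a large $K$ with $\|x_K-x^\star\|<R$, $\psi(\phi_K)<R$, and $\|\delta_k\|<R$ for all $k\ge K$. By induction, summing (3.8), all later iterates lie within $2R$ of $x^\star$ and $\sum_{k\ge K}\|\delta_k\|<R$. The sequence therefore converges, and its limit is $x^\star$. ∎

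We next describe the parameters along a convergent run. For stationary $x^\star$, the threshold $\nu^\star=T(x^\star)$ equals $\epsilon-\mu$ for the fixed margin and $-4\mu/3$ for the relative margin. If $\nu^\star>0$, define

$$\mathcal F(x^\star):=\begin{cases}\{\nu^\star,2\nu^\star\},&\nu^\star\in\Lambda,\\ \{\min\{\nu\in\Lambda:\nu>\nu^\star\}\},&\nu^\star\notin\Lambda.\end{cases}$$

**Lemma 3.4.** *Let an infinite run converge to $x^\star$. If $\nu^\star\le0$, then $\nu_k\to0$. If $\nu^\star>0$, then $\nu_k\in\mathcal F(x^\star)$ on all sufficiently late admissible steps.*

*Proof.* By Theorem 3.3, for large $k$ the parameter is halved if $\nu_k\ge T(x_k)$ and doubled otherwise. Also $T(x_k)\to\nu^\star$.

Let $\nu^\star\le0$ and $\eta>0$. Eventually every value $\nu_k\ge\eta$ is halved, so eventually $\nu_k<2\eta$.

Let $\nu^\star>0$, and let $\nu_-$ and $\nu_+$ be the smallest and largest members of $\mathcal F(x^\star)$. For large $k$ we have $\nu_-/2<T(x_k)<\nu_+$. Values $\nu_k\ge\nu_+$ are then halved, and smaller members of $\Lambda$ are at most doubled, so eventually $\nu_k\le\nu_+$. Admissibility forces $\nu_k\ge\nu_-$. ∎

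The next lemma combines the classical invariant cone argument with a volume count of the kind used in control under data rate constraints [15].

**Lemma 3.5.** *Let $x^\star$ be a strict saddle, and let $\mathcal F$ be a finite set of numbers $\nu>-\mu$ such that*

$$\sum_{\nu\in\mathcal F}\Big(1+\frac\mu\nu\Big)<1.\tag{3.9}$$

*There are a closed ball $N$ about $x^\star$ and a null set $Y$ with the following property. If $y_0,y_1,\dots$ all lie in $N$, and for each $j$ we have $y_{j+1}=\Phi_\nu(y_j)$ for some $\nu\in\mathcal F$, then $y_0\in Y$.*

*Proof.* Let $E$ be the eigenspace of $G^\star$ for $\mu$, and let $d=\dim E$. For $\nu\in\mathcal F$, the matrix $\nu(G^\star+\nu I)^{-1}$ acts on $E$ as multiplication by $\alpha_\nu=\nu/(\nu+\mu)$. On $E^\perp$ it has norm $\beta_\nu<\alpha_\nu$, where $\beta_\nu=0$ if $d=m$. By (3.9) we may choose $\eta>0$ such that $4\eta\le\alpha_\nu-\beta_\nu$ for all $\nu\in\mathcal F$ and

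$$\kappa:=\sum_{\nu\in\mathcal F}\kappa_\nu<1,\qquad \kappa_\nu:=(\alpha_\nu-2\eta)^{-1}.$$

Choose the radius $R$ of $N$ so that the error in Lemma 2.1 is at most $\eta\|x-x'\|$ on $N$.

For $w=(w_1,\dots,w_n)\in\mathcal F^n$, let $X_w$ be the compact set of points of $N$ that remain in $N$ as $\Phi_{w_1},\dots,\Phi_{w_n}$ are applied in turn. Put $\kappa_w=\prod_j\kappa_{w_j}\le1$.

Suppose that $y,y'\in X_w$ and $y-y'\in E$. Applying Lemma A.1 $n$ times shows that their final images are at least $\|y-y'\|/\kappa_w$ apart. Thus $\|y-y'\|\le2R\kappa_w$. Every slice of $X_w$ parallel to $E$ therefore has $d$-dimensional measure at most $(2R\kappa_w)^d\le(2R)^d\kappa_w$. By Fubini's theorem, $X_w$ has measure at most $(2R)^m\kappa_w$.

The union of the $X_w$ over $w\in\mathcal F^n$ has measure at most $(2R)^m\kappa^n$. Take $Y$ to be the intersection of these unions over $n$. ∎

The passage from this local statement to a global one follows [7, 10].

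**Theorem 3.6.** *Let $\nu_0$ be regular. For almost every $x_0$, if the run converges to a point $x^\star$, then $x^\star$ is stationary and the following hold.*

*(i) With the relative margin, $\mu\ge0$.*

*(ii) With the fixed margin, either $\mu\ge0$, or else $-2\epsilon\le\mu<0$ and $\epsilon-\mu\in\Lambda$.*

*Proof.* Limits are stationary by Theorem 3.3 and the stopping rule. Let $\Sigma$ be the set of strict saddles that the theorem excludes.

We first check (3.9) for $x^\star\in\Sigma$ and $\mathcal F=\mathcal F(x^\star)$. For both margins $\nu^\star>-\mu>0$. If $\mathcal F$ has one member, then (3.9) is immediate. If it has two, then (3.9) is equivalent to $-\mu>\frac23\nu^\star$. For the relative margin this holds because $-\mu=\frac34\nu^\star$. For the fixed margin we have $\epsilon-\mu\in\Lambda$, so $x^\star\in\Sigma$ means $\mu<-2\epsilon$, which is the required inequality.

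Only countably many sets $\mathcal F$ occur. For each, Lindelöf's theorem lets us cover $\{x^\star\in\Sigma:\mathcal F(x^\star)=\mathcal F\}$ by the interiors of countably many balls supplied by Lemma 3.5 for that $\mathcal F$. Let $Y$ be the union of all the corresponding null sets.

If an infinite run converges to a point of $\Sigma$, then Lemmas 3.4 and 3.5 show that some iterate lies in $Y$. A run that stops at a point of $\Sigma$ also meets $Y$, since that point is fixed by the relevant maps $\Phi_\nu$. In either case, $x_0$ lies in the preimage of $Y$ under a finite composition of maps $\Phi_\nu$ with $\nu\in\Lambda$. There are countably many such compositions, and each preimage is null by regularity. ∎

We turn to the rate. For a local minimizer $x^\star$, let $\mathcal M$ be the set of local minimizers with value $f(x^\star)$. The *error bound* holds at $x^\star$ if

$$\operatorname{dist}(x,\mathcal M)\le C\|g(x)\|\quad\text{for all }x\text{ near }x^\star.\tag{3.10}$$

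This follows from $\mu>0$, but it also allows manifolds of minimizers; see [13] for equivalent conditions. The step estimate that opens the next proof follows the approach of [17, 18].

**Theorem 3.7.** *Let $x^\star$ be an accumulation point of an infinite run with bounded iterates. Suppose that either*

*(a) the margin is fixed and $\mu\ge\epsilon$, or*

*(b) the margin is relative and $x^\star$ is a local minimizer satisfying (3.10).*

*Then $\nu_k=\theta2^{-k}$ for some $\theta>0$ and all large $k$. Moreover, there are a positive eigenvalue $\lambda$ of $G^\star$ and a corresponding eigenvector $v\ne0$ such that*

$$x_k-x^\star=\Big(\frac\theta\lambda\Big)^k2^{-k(k-1)/2}\,\big(v+o(1)\big).\tag{3.11}$$

*Conversely, if the margin is fixed and an infinite run converges to a point with $\mu<\epsilon$, then $\liminf e_k^{1/k}>0$, so the convergence is not superlinear.*

*Proof.* In both (a) and (b), $x^\star$ is a local minimizer, (3.10) holds, and $\nu^\star\le0$. Near $x^\star$ the set $\mathcal M$ coincides with the closed set $\{f=f(x^\star)\}$. So each $x$ near $x^\star$ has a nearest point $\bar x\in\mathcal M$, and $g(\bar x)=0$. Hence

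$$0\le f(x)-f(x^\star)\le C\|x-\bar x\|^2\le C\|g(x)\|^2,$$

which is (3.6) with $\tau=\frac12$. Theorem 3.3 gives $x_k\to x^\star$, and Lemma 3.4 gives $\nu_k\to0$. From now on $k$ is large.

*Step 1: the size of a step.* We claim that $\|\delta_k\|\le C\gamma_k$ on admissible steps. This is immediate in case (a). In case (b), put $u=x_k-\bar x_k$. Then $\|u\|\le C\gamma_k$ and $g_k=G_ku+O(\gamma_k^2)$, so

$$\delta_k=-u+\nu_kM_k^{-1}u+O(\gamma_k^2/\epsilon_k).$$

The claim follows from $\nu_k\|M_k^{-1}\|\le4$ and $\epsilon_k\ge\epsilon\gamma_k^{1/3}$.

By (3.5), admissible steps satisfy

$$\gamma_{k+1}\le C(\nu_k+\gamma_k)\gamma_k.\tag{3.12}$$

In particular they reduce $\gamma_k$ by at least half. Summing the remaining steps gives $e_k\le C\gamma_k$.

*Step 2: all late steps are admissible.* An inadmissible step divides $\gamma_k/\nu_k^4$ by 16. By (3.12), an admissible step multiplies it by at most $16C(\nu_k+\gamma_k)\le\frac12$. Thus

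$$\gamma_k=o(\nu_k^4).\tag{3.13}$$

It follows from (3.2) that $T(x_k)\le\nu^\star+C(e_k+\gamma_k^{1/3})<\nu_k$. So every late step is admissible and halves the parameter, and $\nu_k=\theta2^{-k}$.

*Step 3: reduction to a linear recurrence.* Let $A$ be the pseudoinverse of the positive semidefinite matrix $G^\star$. Since $g_k=G^\star(x_k-x^\star)+O(\gamma_k^2)$ and $G^\star AG^\star=G^\star$, we have

$$G^\star Ag_k=g_k+O(\gamma_k^2).$$

In particular $\|Ag_k\|\ge c\gamma_k$. Using also $G_k=G^\star+O(\gamma_k)$, we obtain

$$(G^\star+\nu_kI)(\delta_k+Ag_k)=\nu_kAg_k+O(\gamma_k^2).$$

Now $\|(G^\star+\nu_kI)^{-1}A\|\le\|A\|^2$ and $\|(G^\star+\nu_kI)^{-1}\|\le1/\nu_k$. With (3.13) and (3.5), this gives

$$\delta_k=-Ag_k+O(\nu_k\gamma_k),\qquad g_{k+1}=\nu_k\big(Ag_k+O(\nu_k\gamma_k)\big).$$

Put $\omega_k=\theta^k2^{-k(k-1)/2}$, so that $\omega_{k+1}=\nu_k\omega_k$. The nonzero vectors $z_k=g_k/\omega_k$ satisfy $z_{k+1}=Az_k+O(2^{-k}\|z_k\|)$. By Lemma A.2, $\lambda^kz_k\to w$ for some $\lambda>0$ and some $w\ne0$ with $Aw=w/\lambda$. Hence $G^\star w=\lambda w$. Finally,

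$$x_k-x^\star=-\delta_k+O(e_{k+1})=Ag_k+O(\nu_k\gamma_k),$$

which gives (3.11) with $v=w/\lambda$.

*Step 4: the converse.* Here $\nu^\star>0$, and late admissible steps have $\nu_k\ge\nu^\star$ by Lemma 3.4. Since $\delta_k\to0$ and $M_k$ is bounded, (3.5) gives

$$\gamma_{k+1}\ge(\nu_k-L\|\delta_k\|)\|\delta_k\|\ge\frac{\nu^\star\gamma_k}{2\|M_k\|}\ge c\gamma_k.$$

The other late steps leave $\gamma_k$ unchanged. As $\gamma_k\le Ce_k$, the conclusion follows. ∎

At a nondegenerate minimizer, the eigenvalue in (3.11) can be identified.

**Theorem 3.8.** *Let $\nu_0$ be regular. For almost every $x_0$ the following holds. If the run converges to a point with $\mu\ge\epsilon$ (fixed margin) or $\mu>0$ (relative margin), then it is infinite and (3.11) holds with $\lambda=\mu$.*

*Proof.* Such limits are isolated stationary points, so there are countably many, and it suffices to treat one of them. By regularity, the runs that stop at $x^\star$ start in a null set. If $\mu$ is the only eigenvalue of $G^\star$, we are done. Otherwise let $\mu'$ be the next larger eigenvalue and let $E$ be the eigenspace for $\mu$.

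Fix $\theta\in\Lambda$ and an integer $K$. Consider the infinite runs that satisfy (3.11) with this $\theta$ and with $\lambda\ge\mu'$, and for which

$$\nu_k=\theta2^{-k},\qquad x_{k+1}=\Phi_{\nu_k}(x_k),\qquad e_k\le\nu_k^2\qquad(k\ge K).$$

Let $Y_{\theta,K}$ be the set of their $K$th iterates. By (3.13), every run with $\lambda\ne\mu$ is of this kind for some $\theta\in\Lambda$ and all large $K$.

Let $h_k$ be the difference of two such runs, divided by $\omega_k$. Lemma 2.1 gives

$$h_{k+1}=(G^\star)^{-1}h_k+O(\nu_k\|h_k\|),$$

with a constant independent of the runs. So, once $K$ is large in terms of $x^\star$ and $\theta$, Lemma A.1 applies with $\alpha=1/\mu$, $\beta=1/\mu'$, and $\eta=(\alpha-\beta)/4$. If $h_K$ were a nonzero vector in the cone of that lemma, we would have $\|h_k\|\ge c\,((\alpha+\beta)/2)^k$. But (3.11) gives $h_k=O(\beta^k)$.

Thus no two distinct points of $Y_{\theta,K}$ differ by a vector in the cone. So $Y_{\theta,K}$ is the graph of a Lipschitz function from a subset of $E^\perp$ into $E$, and it is null. Taking preimages as in Theorem 3.6 completes the proof. ∎

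Some remarks on these theorems follow.

1. Formula (3.11) gives $2^ke_{k+1}/e_k\to\theta/\lambda$, which sharpens the two-sided ratio bound in (1.2) to a limit. It also gives $2^{k^2/2}e_k\sim\|v\|(\sqrt2\,\theta/\lambda)^k$. The first inequality in (1.2) is therefore true exactly when $\sqrt2\,\theta\ge\lambda$.
2. With the fixed margin, Lemma 3.2 and Theorem 3.3 need only $f\in C^2$. In their proofs, replace $L\|\delta_k\|$ by the sum of $\|\delta_k\|$ and the modulus of continuity of $G$ at $\|\delta_k\|$.
3. Suppose that $\lambda_{\min}(G)$ takes only countably many values on the strict saddles, as it does when they are isolated. Then, for all but countably many $\nu_0$, Theorem 3.6(ii) gives $\mu\ge0$ for the original algorithm too. Theorem 3.9(ii) shows that this hypothesis cannot simply be dropped.

### 3.4. Sharpness

**Theorem 3.9.** *Consider the fixed margin, with any $\epsilon>0$.*

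*(i) For each $b\in(0,2\epsilon)$ there is a polynomial on $\mathbb R^2$ with bounded level sets and a nondegenerate saddle with $\mu=-b$, such that for $\nu_0=\epsilon+b$ the runs from a nonempty open set of starting points are infinite and converge to that saddle.*

*(ii) There is a polynomial on $\mathbb R^3$ for which the runs from a nonempty open set of pairs $(x_0,\nu_0)$ are infinite and converge to strict saddles.*

In (i) every $\nu_0$ is regular, by Lemma 2.2. So the constant 2 in Theorem 3.6 cannot be reduced.

*Proof.* Let $b>0$, $\nu^\star=\epsilon+b$, and $0<a<\nu^\star$. Consider

$$f(s,y,z)=\tfrac a2s^2-\tfrac b2y^2+s^2(y+z)+\tfrac12y^2\big(\tfrac13c_1y+c_2z+c_3s^2\big)+s^6+y^6,\tag{3.14}$$

with real coefficients $c_i$ to be chosen. For (i) we set $z=0$ and delete that coordinate throughout. The resulting polynomial has bounded level sets.

*Step 1: rescaling.* For $s>0$ put $\xi=(y,z)/s^2$. The following expansions as $s\to0$ are uniform for bounded $\xi$, and locally uniform in $a,b>0$ and $\nu>b$. We have

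$$g=\begin{pmatrix}as+O(s^3)\\ s^2-by+O(s^4)\\ s^2+O(s^4)\end{pmatrix},\qquad G=\begin{pmatrix}a+O(s^2)&2s+O(s^3)&2s\\ 2s+O(s^3)&G_{22}&c_2y\\ 2s&c_2y&0\end{pmatrix},$$

where $G_{22}=-b+c_1y+c_2z+c_3s^2+30y^4$. Second order perturbation of the simple eigenvalue $-b$ of $\operatorname{diag}(a,-b,0)$ gives

$$T=\nu^\star-s^2\big(\ell(\xi)+O(s)\big),\qquad \ell(\xi):=c_1\xi_1+c_2\xi_2+c_3-\frac4{a+b}.\tag{3.15}$$

The solution of $(G+\nu I)\delta=-g$ is $O(s)$. The last two rows then show that $\delta_y,\delta_z=O(s^2)$, and the first row gives $\delta_s=-as/(\nu+a)+O(s^3)$. Substituting back,

$$(\nu-b)\delta_y=by-\frac{\nu-a}{\nu+a}s^2+O(s^4),\qquad \nu\delta_z=-\frac{\nu-a}{\nu+a}s^2+O(s^4).$$

Hence $\Phi_\nu$ takes the form

$$s^+=\frac{\nu}{\nu+a}s+O(s^3),\qquad \xi^+=H_\nu(\xi)+O(s^2).\tag{3.16}$$

Here $H_\nu(\xi)_i=\pi_i(\nu)+\sigma_i(\nu)(\xi_i-\pi_i(\nu))$ and, with $b_1=b$ and $b_2=0$,

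$$\sigma_i(\nu)=\frac{(\nu+a)^2}{\nu(\nu-b_i)}>1,\qquad \pi_i(\nu)=\frac{1-a^2/\nu^2}{2a+b_i+a^2/\nu}.$$

Each $\pi_i$ is strictly increasing for $\nu>a$. We may therefore replace $\xi_i$ by an affine coordinate $\zeta_i$ in which $\pi_i(\nu^\star)$ becomes $1$ and $\pi_i(2\nu^\star)$ becomes $-1$. Put $\iota=1$ for $\nu=\nu^\star$ and $\iota=-1$ for $\nu=2\nu^\star$. Then $H_\nu$ reads

$$\zeta_i^+=\iota+\sigma_i(\nu)(\zeta_i-\iota).\tag{3.17}$$

The $c_i$ do not enter $H_\nu$, and they can be chosen to make $\ell$ any affine function of $\zeta$.

*Step 2: a trapping criterion.* Suppose that a compact set $Q$ with nonempty interior satisfies

$$H_{\nu^\star}(Q\cap\{\ell\ge0\})\ \cup\ H_{2\nu^\star}(Q\cap\{\ell\le0\})\ \subset\ \operatorname{int}Q.\tag{3.18}$$

We claim that, for small $s_0$, every run with $\nu_0=\nu^\star$ that starts in

$$\Omega=\{0<s<s_0,\ \xi\in Q\}$$

is infinite and converges to the origin.

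By compactness, there is $\eta>0$ such that $H_{\nu^\star}(Q\cap\{\ell\ge-\eta\})$ and $H_{2\nu^\star}(Q\cap\{\ell\le\eta\})$ lie at distance at least $\eta$ from the complement of $Q$. Take $s_0$ small. By (3.15) and (3.16), $\Omega$ is then invariant under the map that applies $\Phi_{\nu^\star}$ where $T\le\nu^\star$ and $\Phi_{2\nu^\star}$ elsewhere. This map reduces $s$ by a factor bounded away from 1.

On $\Omega$ we also have $g\ne0$ and $\nu^\star/2<T<2\nu^\star$, and all admissible steps have $r_k>\frac34$ by Lemma 3.2(ii). So, starting with parameter $\nu^\star$, the algorithm either accepts $\nu^\star$ and then rejects $\nu^\star/2$, or rejects $\nu^\star$ and then accepts $2\nu^\star$. In both cases two iterations apply the map just described and restore the parameter $\nu^\star$. This proves the claim.

By continuity, $\eta$ and $s_0$ can be chosen uniformly under small changes of $(a,b)$, with $\nu^\star=\epsilon+b$ and with the $c_i$ and the set $Q$ of values of $\xi$ held fixed.

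*Step 3: proof of (i).* Put $\sigma=\sigma_1(\nu^\star)$ and $\sigma'=\sigma_1(2\nu^\star)$. As $a\to0$,

$$\frac1\sigma+\frac1{\sigma'}\to2-\frac{3b}{2(\epsilon+b)}>1,$$

because $b<2\epsilon$. For small $a$ we can therefore choose $\zeta_0$ with

$$1-2/\sigma<\zeta_0<-1+2/\sigma'.$$

By (3.17), the points $\zeta_0$, $H_{\nu^\star}(\zeta_0)$, and $H_{2\nu^\star}(\zeta_0)$ lie in $(-1,1)$. Choose $\rho<1$ so that all three lie in $(-\rho,\rho)$. Take $Q=[-\rho,\rho]$ and $\ell=\zeta_1-\zeta_0$. Both maps are increasing, $H_{\nu^\star}(\rho)<\rho$, and $H_{2\nu^\star}(-\rho)>-\rho$. Hence (3.18) holds.

*Step 4: proof of (ii).* Take $b=2a$ with $a$ small, and put $h=2a/\nu$ for $\nu\in\{\nu^\star,2\nu^\star\}$. Then $\sigma_1=1+2h+O(h^2)$ and $\sigma_2=1+h+O(h^2)$. In the coordinates $S=3\zeta_1-4\zeta_2$ and $W=2\zeta_2-\zeta_1$, (3.17) becomes

$$S^+=S+h(4S+6W-2\iota)+O(h^2),\qquad W^+=(1-h)W-hS+O(h^2).$$

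Take $\ell=S$ and $Q=\{|S|\le\frac1{20},\ |W|\le\frac1{10}\}$. On $Q$,

$$|W^+|\le\tfrac1{10}-\tfrac h{20}+O(h^2),\qquad |4S+6W|\le\tfrac45.$$

The points that occur in (3.18) have $0\le\iota S\le\frac1{20}$, so

$$-\tfrac{14}5h+O(h^2)\le\iota S^+\le\tfrac1{20}-\tfrac65h+O(h^2).$$

Thus (3.18) holds for small $a$. Fix such an $a$ and the resulting $c_i$. Note that $c_2\ne0$, because $\ell$ depends on $\zeta_2$.

Moving the origin to $(0,0,z^\star)$ preserves the form (3.14) and the $c_i$, and changes $(a,b)$ to $(a+2z^\star,\ b-c_2z^\star)$. For $\nu_0$ near $\epsilon+b$, take $z^\star=(\epsilon+b-\nu_0)/c_2$. Then $(0,0,z^\star)$ is a strict saddle with threshold $\nu_0$. By the uniformity in Step 2, the run is infinite and converges to this saddle whenever

$$0<s<s_0,\qquad (y,\,z-z^\star)/s^2\in\operatorname{int}Q.$$

These conditions define a nonempty open set of pairs $(x_0,\nu_0)$. ∎

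## 4. Timestepping

### 4.1. Gradient systems

With $\Delta t_k=1/\nu_k$, Algorithm 3.1 is an adaptive linearized implicit Euler method for (1.1). The fixed margin gives Algorithm 4.1 of [5]. The relative margin replaces its eigenvalue test by

$$\lambda_{\min}(I+\Delta t_kG_k)\ge\tfrac14+\epsilon\,\Delta t_k\|g_k\|^{1/3}.$$

For analytic problems our results combine as follows.

**Theorem 4.1.** *Let $f$ be real analytic, with every level set $\{x:f(x)\le \alpha\}$ bounded, and let $\Delta t_0>0$ be arbitrary.*

*(i) For every initial value, the numerical solution converges to a single steady state $x^\star$ of (1.1).*

*(ii) For almost every initial value, $\mu\ge-2\epsilon$ with the fixed margin and $\mu\ge0$ with the relative margin. The constant 2 cannot be reduced.*

*(iii) For almost every initial value, if $\mu\ge\epsilon$ (fixed margin) or $\mu>0$ (relative margin), then there are $\theta,C>0$ such that $\Delta t_k=2^k/\theta$ for large $k$ and*

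$$e_k\sim C\Big(\frac\theta\mu\Big)^k2^{-k(k-1)/2},\qquad \frac{e_{k+1}}{e_k}\sim\frac1{\mu\,\Delta t_k}.$$

*Proof.* The iterates are bounded because $f_k$ is nonincreasing. Since $f$ has a minimizer, every $\nu_0$ is regular by Lemma 2.2. Now apply Theorems 3.3 and 3.6–3.9. ∎

### 4.2. Discussion

The eigenvalue test is meant to keep the numerical solution away from unstable steady states. It does make each individual map $\Phi_\nu$ expanding in the unstable directions. Theorem 3.9 shows that this is not enough, because the switching between maps can cancel the expansion. The relative margin permits timesteps large enough that no switching pattern can do so on a set of positive measure.

The results have some limits. They assume exact arithmetic. The second order conclusions concern convergent runs, which include all bounded runs when $f$ is analytic. The sharpness example uses a particular $\nu_0$, and we have not decided whether saddles with $\mu=-2\epsilon$ exactly can attract a set of positive measure. Finally, (3.11) is the exact rate of timestep doubling. Methods that tie the shift to the gradient norm, such as that of [17], can be faster asymptotically.

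## Appendix A. Two lemmas on perturbed linear recurrences

The first lemma is the standard cone estimate.

**Lemma A.1.** *Let $\Pi$ be the orthogonal projection onto a subspace $E$, and let*

$$\mathcal C=\{h:\|(I-\Pi)h\|\le\|\Pi h\|\}.$$

*Let $A$ be symmetric, equal to $\alpha I$ on $E$, and of norm at most $\beta<\alpha$ on $E^\perp$. If $h\in\mathcal C$, $\|h^+-Ah\|\le\eta\|h\|$, and $4\eta\le\alpha-\beta$, then $h^+\in\mathcal C$ and $\|\Pi h^+\|\ge(\alpha-2\eta)\|\Pi h\|$.*

*Proof.* Since $\|h\|\le2\|\Pi h\|$,

$$\|(I-\Pi)h^+\|\le(\beta+2\eta)\|\Pi h\|\le(\alpha-2\eta)\|\Pi h\|\le\|\Pi h^+\|.\qquad∎$$

The second lemma belongs to the classical asymptotic theory of difference equations; see [2]. Symmetry allows a short proof.

**Lemma A.2.** *Let $A$ be symmetric positive semidefinite. Suppose that, for large $k$, the nonzero vectors $z_k$ satisfy*

$$\|z_{k+1}-Az_k\|\le\eta_k\|z_k\|,\qquad \|Az_k\|\ge c\|z_k\|,$$

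*where $c>0$ and $\sum\eta_k<\infty$. Then there are $\sigma>0$ and $w\ne0$ with $Aw=\sigma w$ and $\sigma^{-k}z_k\to w$.*

*Proof.* Put $u_k=z_k/\|z_k\|$ and $\rho_k=\|Au_k\|\in[c,\|A\|]$. Then $u_{k+1}=Au_k/\rho_k+O(\eta_k)$. Since $\rho_k^2=u_k^TA^2u_k\le\|A^2u_k\|$,

$$\rho_{k+1}=\|A^2u_k\|/\rho_k+O(\eta_k)\ge\rho_k-C\eta_k.$$

So the bounded sequence $\rho_k$ converges to some $\sigma\ge c$, and $\|A^2u_k\|\to\sigma^2$. It follows that

$$\|(A^2-\sigma^2I)u_k\|^2=\|A^2u_k\|^2-2\sigma^2\rho_k^2+\sigma^4\to0.$$

As $A+\sigma I$ is invertible, $(A-\sigma I)u_k\to0$. Hence $\sigma$ is an eigenvalue, and $u_k-\Pi u_k\to0$, where $\Pi$ is the orthogonal projection onto its eigenspace.

For large $k$, the vectors $y_k=\sigma^{-k}\Pi z_k$ are therefore nonzero and satisfy $\|y_{k+1}-y_k\|\le C\eta_k\|y_k\|$. Since $\sum\eta_k<\infty$, their norms are bounded above and away from zero, and their increments are summable. Thus $y_k\to w\ne0$ with $Aw=\sigma w$, and $\sigma^{-k}z_k=y_k+o(\|y_k\|)\to w$. ∎
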